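# ON THE MINIMUM OF A CLASS OF NONDIFFERENTIABLE FUNCTIONS OVER MIXED-INTEGER SETS

Claude

*Autonomous unpublished manuscript*

The sum of a rational quadratic form, not necessarily convex, and a sublinear function is minimized over the mixed-integer points of a rational polyhedron. If the sublinear function is semialgebraic over the rationals, the infimum can be computed exactly. If it is a linear function plus a fixed number of square roots of positive semidefinite forms, all rational, then deciding whether the infimum is less than a given rational number is NP-complete. Nevertheless, for one such objective, no algorithm decides whether the infimum is attained as a single right-hand side varies. In the semialgebraic case, attainment is decidable if all variables are integers, if none is, if the quadratic form is convex, or if the sublinear term is of the above kind with at most two square roots.

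## 1. INTRODUCTION

By the theorem of Frank and Wolfe⁷, a quadratic function with a finite infimum on a polyhedron has a minimum there. If the infimum is $-\infty$, the function is unbounded below on a half-line (Eaves⁵). Parida and Sen¹⁴ asked how far the attainment property extends to the functions

$$F(x)=\tfrac12x^TDx+h(x),\qquad\ldots(1)$$

with $D$ symmetric and $h:\mathbb R^n\to\mathbb R$ sublinear. The typical terms $h$ in nondifferentiable programming (see, for example, Mond¹³) are

(a) the square root $(x^TBx)^{1/2}$ of a positive semidefinite form,

(b) a norm $\|Sx\|_p$,

(c) the support function of a compact convex set.

Attainment can fail already for (a). On the line $x_2=1$, the function $(x_1^2+x_2^2)^{1/2}-x_1x_2$ is positive and has infimum $0$. This example satisfies the hypotheses of Theorem 1 and Corollary 1 of Parida and Sen, so those statements need correction. Their argument overlooks that the quadratic term may decrease linearly along a half-line.

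We study the infimum of (1), and its attainment, when the quadratic form and the polyhedron are rational and any of the variables may be required to be integers. No bounds on the variables are assumed.

Two cases are understood. For rational linear $h$, Del Pia, Dey and Molinaro³ proved that the decision problem is in NP, extending the continuous result of Vavasis¹⁷. Attainment in mixed-integer linear and quadratic programs is treated by Meyer¹² and by Del Pia and Sommerfeld⁴. For convex semialgebraic $F$, the algorithm of Khachiyan and Porkolab¹⁰ applies. These results do not cover an indefinite form together with a square root. Moving the roots into the constraints gives a quadratically constrained integer program. Such programs are undecidable in general (Jeroslow⁹), and two quadratic inequalities can already force solutions of exponential length³.

Theorem 1 below is a Frank–Wolfe theorem for every sublinear $h$, and shows that the infimum is computable when $h$ is semialgebraic. We then turn to

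$$h(x)=c^Tx+\sum_{i=1}^k(x^TB_ix)^{1/2},\qquad\ldots(2)$$

with $c$ rational and the $B_i$ rational and positive semidefinite. For each fixed $k$, solvability of $F(x)<\gamma$ is NP-complete (Theorem 2). For some fixed $k$, however, solvability of $F(x)\le\gamma$ is undecidable, even when $\gamma$ is known to be the infimum (Theorem 4). Thus the class admits no effective necessary and sufficient condition for the existence of a mixed-integer minimum. Theorem 3 shows that this requires integer variables, continuous variables, a nonconvex quadratic form and at least three roots. The least $k$ for which it occurs is not determined here.

Several ideas are borrowed. Lemma 1 uses the perturbation in Ekeland's principle⁶. Kronecker's theorem was applied to recession directions by Khachiyan and Porkolab. The successive simplification of $h$ is a form of facial reduction (Borwein and Wolkowicz²). The point $(2^{1/3},4^{1/3})$ of Lemma 4 also serves as an isolated irrational solution in Bienstock, Del Pia and Hildebrand¹.

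## 2. MAIN RESULTS

Let $D$ be rational, $q(x)=\frac12x^TDx$, and $X=\{x:Ax\le b\}$ with $A,b$ integral. Put $\Lambda=\mathbb Z^r\times\mathbb R^{n-r}$, and write $P_\Lambda=P\cap\Lambda$ for any polyhedron $P$. Let

$$\bar f=\inf\{F(x):x\in X_\Lambda\}.$$

Except in decision problems, we assume $X_\Lambda\ne\emptyset$. Write $h(x)=\max_{v\in C}v^Tx$ with $C$ compact and convex, and let the integer $L$ bound the Euclidean norm on $C$.

We call $h$ *semialgebraic* if $C$ is given by a first-order formula over the reals with rational coefficients. This includes sums of terms (a) and (b) with rational data and rational $p$. Questions about such formulas that involve only real variables are decidable by Tarski's theorem.

By "poly" we mean a polynomial in the binary length of the rational data under discussion. It may depend on $k$ and may change from line to line. A number or vector is *moderate* if its norm is at most $2^{\rm poly}$. A rational vector, matrix or polyhedron is *short* if it has a description of length poly. An algebraic vector is *short* if its coordinates have logarithmic height at most poly and generate a field of degree at most poly. A nonzero short number and its reciprocal are moderate. By Cramer's rule, a solvable linear system whose coefficients form a short vector has a short solution.

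A short rational polyhedron $P$ is the sum of a polytope with moderate vertices and its recession cone $K$, and $K$ is generated by short integer vectors (Schrijver¹⁶, Chapter 10). Express a vector of $K$ by at most $n$ generators and round the coefficients down. This shows that every vector of $K$ is within moderate distance of $K\cap\mathbb Z^n$, and that every $x\in P_\Lambda$ can be written as

$$x=y+z,\qquad y\in P_\Lambda\text{ moderate},\quad z\in K\cap\mathbb Z^n.\qquad\ldots(3)$$

In particular, a nonempty $P_\Lambda$ contains a short rational point.

A rational polyhedron $P\subset X$ will be called a *cell* if $P_\Lambda\neq\emptyset$ and $t^TD(x-y)=0$ for all $x,y\in P$ and all recession directions $t$ of $P$.

**Lemma 1**—Let $t^TDt\ge0$ whenever $At\le0$. There is a finite family of short cells, computable from $D,A,b,L,r$, with the following property. For every $\bar x\in X_\Lambda$ there are a cell $P$ in the family and a point $x\in P_\Lambda$ such that

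(i) $F(x)\le F(\bar x)$;

(ii) $q$ is convex on $P$ if $r=n$, or if $x$ minimizes the sum of $q$ and some linear function on $P_\Lambda$.

PROOF : Write $y\in X$ as a moderate point plus a recession direction. The hypothesis gives $q(y)\ge-\mu_0(1+\|y\|)$ with $\mu_0$ moderate. Put $\mu=\mu_0+L+1$. Then $F(y)+\mu\|y-\bar x\|$ is coercive on the closed set $X_\Lambda$. Let $x$ minimize it. Then (i) holds, and the triangle inequality gives

$$q(y)\ge q(x)-(\mu+L)\|y-x\|\quad\text{for all }y\in X_\Lambda.\qquad\ldots(4)$$

For each set $J$ of rows of $A$, fix short integer bases of

$$U_J=\ker A_J,\qquad V_J=U_J\cap(\{0\}^r\times\mathbb R^{n-r}).$$

Let the moderate number $\delta\ge1$ bound $\|Ae\|_\infty$ for all these basis vectors $e$. Now let $J$ consist of the rows with slack less than $\delta$ at $x$, and $J_0$ of those with slack zero.

If $e$ is a basis vector of $U_J$, then $x\pm e\in X_\Lambda$. If $e$ is a basis vector of $V_{J_0}$, then $x\pm\varepsilon e\in X_\Lambda$ for small $\varepsilon>0$. In both cases (4) shows that $e^TDx$ is moderate. Let $M$ be the matrix formed by the rows of $A_J$ and all these rows $e^TD$. Then $\|Mx\|_\infty<R$ for a moderate integer $R$ that depends only on the data. The space $N=\ker M$ lies in $U_J$, and therefore

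$$t^TDw=0\quad\text{for all }t\in N,\ w\in N+V_{J_0}.\qquad\ldots(5)$$

Let $\Gamma$ be a short integer matrix with kernel $N+V_{J_0}$. Its rows vanish on $N$, so they are short rational combinations of the rows of $M$. Hence $\Gamma x$ is moderate. They also vanish on $V_{J_0}$, so they are short rational combinations of the rows of $A_{J_0}$ and the first $r$ unit vectors. All of these take integer values at $x$. Hence $\beta=\Gamma x$ is a short rational vector. Put

$$P=\{y\in X:\Gamma y=\beta,\ \|My\|_\infty\le R\}.$$

Then $x\in P_\Lambda$, the recession cone of $P$ lies in $N$, and $P-P\subset N+V_{J_0}$. By (5), $P$ is a cell. The family is obtained by listing all $J$, $J_0$ and short $\beta$, and keeping the polyhedra that meet $\Lambda$.

For $e\in V_{J_0}$ and small $|\varepsilon|$ we have $x+\varepsilon e\in P_\Lambda$. So either hypothesis in (ii) gives $e^TDe\ge0$ on $V_{J_0}$, and (5) shows that $q$ is convex on $P$. ∎

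Let $P$ be a short cell with recession cone $K$. Choose a short rational $x^0\in P_\Lambda$, and put

$$d=Dx^0,\qquad s(t)=d^Tt+h(t).$$

For $x\in P$ and $t\in K$ we have $t^TDt=0$ and $t^TDx=d^Tt$. Hence

$$q(x+t)=q(x)+d^Tt,\qquad |F(x+t)-q(x)-s(t)|\le L\|x\|.\qquad\ldots(6)$$

If $s\ge0$ on $K$, then $F$ is bounded below on $P_\Lambda$, by (3) and (6). Otherwise $s(t)<0$ for some integer vector $t\in K$, and $F(x^0+jt)\to-\infty$ as $j\to\infty$.

For a vector $t$, let $W(t)$ be the smallest rational subspace containing it. Kronecker's theorem states that every half-line $\{\lambda t:\lambda\ge\lambda_0\}$ is dense in $W(t)$ modulo $W(t)\cap\mathbb Z^n$.

**Lemma 2**—Let $s\ge0$ on $K$, and let $t\in K$ satisfy $s(t)=0$. Then the set

$$C'=\{v\in C:v+d\perp W(t)\}$$

is nonempty. If $h'$ is its support function, then $q+h'$ and $q+h$ have the same infimum on $P_\Lambda$.

PROOF : Put $W=W(t)$. Every rational inequality defining $K$ that is tight at $t$ is tight on all of $W$. Hence $w+\lambda t\in K$ for large $\lambda$, uniformly for $w$ in a bounded subset of $W$. It follows that $0\le s(w+\lambda t)\le s(w)$ for $w\in W$. Since $C$ is compact, the minimax theorem gives

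$$\inf_{w\in W}\{h(x+w)+d^Tw\}=\sup_{v\in C'}v^Tx.$$

The left side is $0$ at $x=0$, so $C'\ne\emptyset$.

Let $x\in P_\Lambda$, $w\in W$ and $\varepsilon>0$. By Kronecker's theorem there are arbitrarily large $\lambda$ and vectors $z\in W\cap\mathbb Z^n$ with $\|z-w-\lambda t\|<\varepsilon$. For large $\lambda$ we have $z\in K$, and so $x+z\in P_\Lambda$. By (6), sublinearity and $s(t)=0$,

$$F(x+z)\le q(x)+h(x+w)+d^Tw+(\|d\|+L)\varepsilon.$$

Thus $\inf(q+h)\le\inf(q+h')$. The reverse inequality holds because $h'\le h$. ∎

**Theorem 1**—For rational $D$ and $X$, and any sublinear $h$, exactly one of the following holds.

(i) There are $x\in X_\Lambda$ and $t\in\mathbb Z^n$ with $At\le0$ such that $F(x+jt)\to-\infty$ as $j\to\infty$.

(ii) There are a rational polyhedron $P\subset X$ and a nonempty intersection $C'$ of $C$ with a rational affine subspace such that $q(x)+\max_{v\in C'}v^Tx$ has a minimum on $P_\Lambda$, and this minimum equals $\bar f$.

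If $h$ is semialgebraic, there is an algorithm that decides which case holds and, in case (ii), computes $\bar f$, which is then an algebraic number.

PROOF : The cases exclude each other. If $t^TDt<0$ for some $t$ with $At\le0$, then $t$ can be taken integral and (i) holds. Otherwise Lemma 1 applies, and $\bar f$ is the least of the infima over finitely many cells. If $s$ takes a negative value on the recession cone of one of them, (i) holds again. It remains to treat a cell with $s\ge0$ on $K$.

Choose vectors $t^1,\dots,t^m$ in $T=\{t\in K:s(t)=0\}$ that span its linear hull. If Lemma 2, applied to one of them, gives $C'\ne C$, replace $C$ by $C'$ and begin again. The infimum is unchanged, so the new $s$ is still nonnegative on $K$. Each replacement lowers $\dim C$, so the process stops. We keep the letters $C,F,s,T$ for the final objects.

The rational subspace $W^*=\sum_jW(t^j)$ now contains $T$ and is orthogonal to $C+d$. Let $\Pi$ be an integer matrix with kernel $W^*$. Since $s$ is the support function of $C+d$, the value $s(x)$ depends only on $\Pi x$. As a function of $\Pi x$, it is positive at every nonzero point of the closed cone $\Pi K$.

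Write a point $x\in P_\Lambda$ with $F(x)\le F(x^0)$ in the form (3). By (6), $s(z)$ is bounded above, so the integer vector $\Pi z$ takes only finitely many values. Also

$$F(y+z)=q(y)-d^Ty+s(y+z)$$

depends only on $y$ and $\Pi z$. Choose one $z\in K\cap\mathbb Z^n$ for each value of $\Pi z$. The infimum over $P_\Lambda$ is then an infimum over a compact subset, and is attained. This proves (ii).

If $h$ is semialgebraic, every step is effective. The $t^j$ can be chosen algebraic. The space $W(t^j)$ is spanned by the rational vectors obtained on expanding $t^j$ in a basis of its number field. A bound for $\Pi z$ is found by Tarski's theorem, and the representatives $z$ by integer linear programming. Finitely many values of the integer variables remain. For each of them, Tarski's theorem gives the minimum as an algebraic number. ∎

For the present data, this yields a corrected form of the criterion of Parida and Sen.

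**Corollary 1**—Let $\bar f$ be finite. Suppose that $h$ is linear on $W(t)$ whenever $At\le0$, $t^TDt=0$ and $t^TDx+h(t)=0$ for some $x\in X_\Lambda$. Then $F$ attains its infimum on $X_\Lambda$.

PROOF : For $t\in T$, the function $s$ is linear on $W(t)$ by hypothesis, and nonnegative there by the proof of Lemma 2. So it vanishes there, and $C$ is never replaced in the preceding proof. ∎

For polynomial bounds we use a theorem of Grigoriev and Pasechnik⁸ (their Theorem 1.2). Given a fixed number of rational quadratic polynomials in any number of variables, one can compute in polynomial time a set of short algebraic points, in univariate representation, that meets every connected component of their common real zero set.

**Lemma 3**—Consider systems with rational coefficients that consist of any number of weak linear inequalities and a fixed number of quadratic equations or inequalities, strict or weak. A solvable system has a short algebraic solution, and solvability is in NP.

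PROOF : Replace a quadratic inequality $Q\le0$ by $Q+\eta=0$, $\eta\ge0$. If it is strict, add the equation $\eta\zeta=1$. Take a solution whose set of tight linear inequalities is maximal, and restrict the quadratic equations to the affine subspace that these define. On the connected component through this solution, the other linear inequalities stay strict. Otherwise their least slack would vanish somewhere on it, contradicting maximality. So the whole component consists of solutions, and the cited theorem finds one. The set of tight inequalities serves as a certificate, since signs at the computed points can be checked in polynomial time. ∎

Write $\|x\|_i=(x^TB_ix)^{1/2}$. A fixed number of these terms may occur in the systems of Lemma 3, through new variables $\rho_i\ge0$ with $\rho_i^2=x^TB_ix$.

**Theorem 2**—Fix $k$. Let $h$ have the form (2), and let $\gamma$ be rational.

(i) If $F<\gamma$ at some point of $X_\Lambda$, then this holds at a moderate point of $X_\Lambda$. Deciding whether $\bar f<\gamma$ is NP-complete.

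(ii) Suppose that $k=1$, or that the square roots involve only integer variables. If $\bar f$ is attained, it is attained at a moderate point. Deciding whether $F\le\gamma$ at some point of $X_\Lambda$ is NP-complete.

PROOF : Both decision problems contain integer linear feasibility, so they are NP-hard. Membership in NP follows from the assertions on moderate points: guess the integer coordinates and apply Lemma 3. For (ii), note that if $F\le\gamma$ is solvable and $F<\gamma$ is not, then $\gamma$ is an attained infimum. We prove (i) first.

*Case 1*—Some recession direction of $X$ has $t^TDt<0$. Lemma 3 gives a moderate one with $t^TDt\le-1$. Take a short $x^0\in X_\Lambda$ and an integer recession direction $z$ within moderate distance of $\lambda t$. For $\lambda\ge1$,

$$F(x^0+z)\le-\lambda^2/2+2^{\rm poly}\lambda,$$

so a moderate $\lambda$ suffices.

In the remaining cases, Lemma 1 gives a short cell $P$ such that $F<\gamma$ somewhere on $P_\Lambda$.

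*Case 2*—The function $s$ takes a negative value on $K$. Lemma 3 gives a moderate $t\in K$ with $s(t)\le-1$. Rounding $\lambda t$ within $K$ and using (6), we get $F(x^0+z)\le-\lambda+2^{\rm poly}$. Again a moderate $\lambda$ suffices.

*Case 3*—We have $s\ge0$ on $K$. Let $K^*=\{u:u^Tt\ge0\text{ for all }t\in K\}$. By Farkas' lemma, it has a short description with auxiliary variables. The function $\|\cdot\|_i$ is the support function of $E_i=\{B_iw:\|w\|_i\le1\}$. By separation, the convex set

$$\Delta=\Big\{(v_1,\dots,v_k):\ \|v_i\|_i\le1\text{ for all }i,\quad d+c+\sum_iB_iv_i\in K^*\Big\}$$

is nonempty. Let $I$ be the set of indices for which $\|v_i\|_i=1$ throughout $\Delta$. For $i\in I$, the vector $B_iv_i$ is constant on $\Delta$, since otherwise a midpoint would have $\|v_i\|_i<1$.

By convexity, some point of $\Delta$ has $\|v_i\|_i<1$ for all $i\notin I$. By Lemma 3 we can fix a short point $(v_1,\dots,v_k)$ of this kind. Put

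$$u=d+c+\sum_iB_iv_i,\qquad Q(x)=q(x)+(u-d)^Tx,\qquad g_i(x)=\|x\|_i-v_i^TB_ix.$$

Then $F=Q+\sum_ig_i$, and all $g_i\ge0$. The Cauchy–Schwarz inequality gives

$$g_i(x)\ge2^{-\rm poly}\|x\|_i\quad(i\notin I),\qquad g_i(x)=0\iff B_ix\in\mathbb R_+B_iv_i\quad(i\in I).\qquad\ldots(7)$$

For $J\subset I$ let $F_J=F-\sum_{i\in J}g_i$. By (6),

$$F_J(x+t)=Q(x)+u^Tt+\sum_{i\notin J}g_i(x+t)\quad\text{for }x\in P,\ t\in K.\qquad\ldots(8)$$

We first find a good point for $F_I$, and then restore the omitted terms.

*Step 1.* Let $P'\subset P$ be a short rational polyhedron, and let $x\in P'_\Lambda$ satisfy $F_I(x)\le2^{\rm poly}$. We claim that $F_I(y)\le F_I(x)$ for some moderate $y\in P'_\Lambda$.

Since $u\in K^*$, (3) and (6) give $Q\ge-2^{\rm poly}$ on $P_\Lambda$. By (7), there is a moderate integer $R'$ with $\|B_ix\|_\infty\le R'$ for all $i\notin I$. Add these inequalities to $P'$, and write $x=y+z$ as in (3) for the resulting polyhedron. Then $z\in K$ and $B_iz=0$ for $i\notin I$. Hence $F_I(x)=F_I(y)+u^Tz\ge F_I(y)$, as claimed.

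*Step 2.* Since $F_I\le F$, Step 1 gives a moderate $y\in P_\Lambda$ with $F_I(y)<\gamma$. Fix its integer coordinates, and consider the rational system

$$y\in P,\qquad v'\in\Delta,\qquad q(y)+c^Ty+\sum_{i\in I}(v_i')^TB_iy+\sum_{i\notin I}\|y\|_i<\gamma$$

in $v'$ and the other coordinates of $y$. The left side of the last inequality equals $F_I(y)$ for every $v'\in\Delta$. By Lemma 3 the system has a short solution. So we obtain a moderate $y\in P_\Lambda$ with

$$\eta=\gamma-F_I(y)\ge2^{-\rm poly}.\qquad\ldots(9)$$

*Step 3.* Let $J\subsetneq I$. We claim that there is a set $J'$, with $J\subsetneq J'\subset I$, having the following property. If $x\in P_\Lambda$ and $1/\varepsilon>0$ are moderate, then $F_J(x')\le F_{J'}(x)+\varepsilon$ for some moderate $x'\in P_\Lambda$.

The set

$$E=d+c+\sum_{i\in J}B_iv_i+\sum_{i\notin J}E_i$$

contains $u$. Its relative interior misses $K^*$, for a common point would give an element of $\Delta$ with $\|v_i'\|_i<1$ for all $i\notin J$. As $K^*$ is polyhedral, some hyperplane separates $K^*$ from $E$ and does not contain $E$ (Rockafellar¹⁵, Theorem 20.2). This hyperplane passes through $u$. Its normal $t$, suitably oriented, therefore satisfies

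$$t\in K,\qquad u^Tt=0,\qquad\sum_{i\notin J}g_i(t)=\max_{e\in E}e^Tt=0,$$

and $B_it\ne0$ for some $i\notin J$. By (7), the linear system

$$t\in K,\quad u^Tt=0,\quad B_it=0\ \ (i\notin I),$$

$$B_it=\tau_iB_iv_i,\ \ \tau_i\ge0\ \ (i\in I\setminus J),\qquad\sum_i\tau_i=1$$

is solvable. Take a short solution and put $J'=J\cup\{i:\tau_i>0\}$. By (8), for $\lambda\ge0$,

$$F_J(x+\lambda t)=F_{J'}(x)+\sum_{i\in J'\setminus J}g_i(x+\lambda t).$$

Let $i\in J'\setminus J$ and $\lambda\tau_i>2\|x\|_i$. The number $a=v_i^TB_i(x+\lambda t)$ satisfies $a\ge\lambda\tau_i/2$ and $\|x+\lambda t\|_i^2-a^2\le\|x\|_i^2$. Hence

$$g_i(x+\lambda t)\le\frac{\|x\|_i^2}{\lambda\tau_i}.\qquad\ldots(10)$$

So there is a moderate $\lambda_0$ with $F_J(x+\lambda t)\le F_{J'}(x)+\varepsilon/2$ for all $\lambda\ge\lambda_0$.

Write $\lambda_0t=\sum_{j=1}^n\mu_je^j$, where $\mu_j\ge0$ and the $e^j$ are short integer vectors of $K$. For an integer $\kappa\ge2$, Dirichlet's approximation theorem gives integers $1\le m\le\kappa^n$ and $m_j\geq 0$ with $|m\mu_j-m_j|\le1/\kappa$. Then $z=\sum_jm_je^j$ lies in $K\cap\mathbb Z^n$, and

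$$\|z-m\lambda_0t\|\le2^{\rm poly}/\kappa.$$

By (8), $F_J(x+\cdot)$ has a moderate Lipschitz constant on $K$. So a moderate $\kappa$ gives $F_J(x+z)\le F_{J'}(x)+\varepsilon$. The point $x'=x+z$ is moderate, which proves the claim.

Starting from $J=\emptyset$, Step 3 produces a chain of sets that reaches $I$ in at most $k$ steps. Follow the chain backwards from the point $y$ in (9), with $\varepsilon=\eta/(k+1)$. Since $k$ is fixed, we arrive at a moderate point of $P_\Lambda$ with $F<\gamma$. This proves (i).

For (ii), Lemma 1 gives a minimizer $x^*$ in a short cell $P$, and $s\ge0$ on its recession cone. We use the notation of Case 3. The argument of Step 3, with the size bounds dropped, shows that $F$ and $F_I$ have the same infimum on $P_\Lambda$. Hence

$$x^*\text{ minimizes }F_I\text{ on }P_\Lambda,\qquad g_i(x^*)=0\quad(i\in I).\qquad\ldots(11)$$

By (7), $F=F_I$ on the polyhedron

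$$P'=\{x\in P:B_ix\in\mathbb R_+B_ix^*\text{ for all }i\in I\}.$$

Each set $\mathbb R_+B_ix^*$ here is either $\{0\}$ or the ray through the short vector $B_iv_i$. If these rays are rational, then $P'$ is a short rational polyhedron, and Step 1 gives a moderate minimizer.

The rays are rational if the roots involve only integer variables, for then $B_ix^*$ is rational. They are also rational whenever $|I|\le1$. Indeed, let $I=\{i\}$. The other quadratic constraints of $\Delta$ are strict at $(v_1,\dots,v_k)$. So this point minimizes the convex function $(v_i')^TB_iv_i'$, locally and hence globally, subject only to $d+c+\sum_jB_jv_j'\in K^*$. This rational convex quadratic program has a rational minimizer, and $B_iv_i'$ is the same for all its minimizers. Thus $B_iv_i$ is rational. This covers $k=1$ and completes the proof. ∎

The bound in (i) requires $k$ to be fixed. Take continuous variables $y^1,\dots,y^k\in\mathbb R^2$ with $y_2^j+y_1^{j+1}=0$ for $j<k$, and let

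$$F=\sum_j(\|y^j\|+y_2^j)-\tfrac12y_1^1.$$

Put $a_0=\frac12$ and $a_j=1-(1-a_{j-1}^2)^{1/2}$, so that $0<a_j\le a_{j-1}^2$. Bounding $\|y^j\|$ below by its inner product with the unit vector $(a_{j-1},a_j-1)$ gives $F\ge a_ky_2^k$. Equality holds at suitable positive multiples of these vectors, where $y_2^k<0$. So $F<-1$ is solvable, but only with $|y_2^k|>2^{2^k}$.

**Theorem 3**—Let $h$ be semialgebraic. It is decidable whether $F$ attains its infimum on $X_\Lambda$ in each of the following cases: (i) $r=0$; (ii) $D$ is positive semidefinite; (iii) $r=n$; (iv) $h$ is given in the form (2) with $k\le2$.

PROOF : Compute $\bar f$ by Theorem 1. We may suppose that it is finite. Case (i) then follows from Tarski's theorem.

Khachiyan and Porkolab¹⁰ give an algorithm that decides whether a convex set, defined by a first-order formula with rational coefficients, contains an integer point. If $q$ is convex on a rational polyhedron $P$, apply it to the projection of $\{x\in P:F(x)\le\bar f\}$ on the integer coordinates. This decides whether $P_\Lambda$ contains a minimizer. Taking $P=X$ settles (ii). By Lemma 1, testing all cells of the family on which $q$ is convex settles (iii).

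In case (iv), suppose that a minimizer exists, and let $x^*$ and $P$ be supplied by Lemma 1. If $|I|\le1$, the preceding proof gives a moderate minimizer. If $|I|=2$, then $F_I=Q$, so $q$ is convex on $P$ by (11) and Lemma 1(ii). It therefore suffices to test the cells on which $q$ is convex and, by Tarski's theorem, the finitely many moderate values of the integer variables. ∎

We now show that attainment is undecidable in general. The proof uses two nonnegative functions with rational coefficients. The first vanishes on an irrational ray, and the second on a curve. Put $\theta=2^{1/3}$ and $\omega=(1,\theta,\theta^2)$.

**Lemma 4**—There is a function $H\ge0$ on $\mathbb R^3$, of the form (2) with $k=3$, whose zero set is $\mathbb R_+\omega$. Moreover, $H(a+\lambda\omega)\to0$ as $\lambda\to\infty$, uniformly for $a$ in bounded sets.

PROOF : For $(\alpha_i,\beta_i)=(1,1),(2,1),(2,2)$, the inequalities

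$$Q_i(v)=\alpha_i(v_1^2-v_2)-\beta_i(v_1v_2-2)+(v_2^2-2v_1)\le0$$

define three ellipses in the plane, each with $\xi=(\theta,\theta^2)$ on its boundary. The support function $h_i$ of each is a rational linear function plus the square root of a rational positive definite form. For $a=(a_0,a_1,a_2)$ put

$$\begin{aligned}
y^1(a)&=(4a_0-2a_1-2a_2,\ -2a_0+4a_1-a_2),\\
y^2(a)&=(-2a_0-2a_1+4a_2,\ 4a_0-2a_1-a_2),\\
y^3(a)&=(-2a_0+4a_1-2a_2,\ -2a_0-2a_1+2a_2).
\end{aligned}$$

These vectors sum to zero, and together they determine $a$. Using $\theta^3=2$, one finds

$$y^i(\omega)=\theta^{3-i}\nabla Q_i(\xi)\ne0,\qquad i=1,2,3.$$

Define

$$H(a)=\sum_ih_i(y^i(a))=\sum_i\big[h_i(y^i(a))-\xi^Ty^i(a)\big].$$

Each bracket is nonnegative. It vanishes exactly when $y^i(a)$ is an outer normal at $\xi$, that is, when $y^i(a)=\lambda_iy^i(\omega)$ with $\lambda_i\ge0$. The vectors $y^i(\omega)$ span the plane, so their only linear relation, up to a factor, is that they sum to zero. Thus $H(a)=0$ forces $\lambda_1=\lambda_2=\lambda_3$ and $a=\lambda_1\omega$. Conversely, $H$ vanishes on $\mathbb R_+\omega$.

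Finally, each bracket has the form of a function $g_i$ with $\|v_i\|_i=1$, $g_i(\omega)=0$ and $\|\omega\|_i>0$. The limit follows from (10). ∎

**Lemma 5**—Let $\Omega$ be the polytope of triples $u,Y^1,Y^2\in[-1,1]^2$ with $Y^1_1+Y^2_2=1$. Put

$$w_j^\pm=\big(4(1\pm u_j),\,u\pm Y^j\big)\in\mathbb R^3,$$

$$\Phi=\frac{\sqrt{17}}2\sum_{j=1}^2\big(\|w_j^+\|+\|w_j^-\|\big)-33-\|u\|^2.$$

Then $\Phi\ge0$ on $\Omega$, and $\Phi=0$ exactly when $\|u\|=1$ and $Y^j=u_ju$ for $j=1,2$.

PROOF : Put $v=(4,u)$, $e^j=Y^j-u_ju$ and $\Sigma=\|e^1\|^2+\|e^2\|^2$. The four vectors $w=w_j^\pm$ sum to $4v$. Hence

$$\Phi=\frac{\sqrt{17}}2\sum_w\Big(\|w\|-\frac{w^Tv}{\|v\|}\Big)-\big(\|v\|-\sqrt{17}\big)^2.\qquad\ldots(12)$$

Since $w_j^\pm=(1\pm u_j)v\pm(0,e^j)$, we have

$$\|w\|^2-\frac{(w^Tv)^2}{\|v\|^2}=\|e^j\|^2-\frac{(u^Te^j)^2}{\|v\|^2}\ge\frac89\|e^j\|^2.$$

As $\|w\|\le9$, the corresponding summand in (12) is at least $\frac4{81}\|e^j\|^2$. So the first term of (12) is at least $\frac{16}{81}\Sigma$.

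On the other hand, $17-\|v\|^2=1-\|u\|^2=e^1_1+e^2_2$ and $\|v\|+\sqrt{17}\ge8$. Thus $(\|v\|-\sqrt{17})^2\le\Sigma/32$, and so $\Phi\ge\Sigma/8$.

If $\Sigma=0$, then $\|u\|=1$ and every $w$ is a nonnegative multiple of $v$. Hence $\Phi=0$ by (12). ∎

**Theorem 4**—Let $\mathcal R$ be a recursively enumerable set of nonnegative integers. There are integers $n,r,k$, a rational polyhedron $X\subset\mathbb R^n$, and a function $F$ given by (1) and (2), with $D$ diagonal with entries $0$ and $-2$, such that

$$\inf\{F(x):x\in X_\Lambda,\ x_1=\nu\}=0\quad\text{for every integer }\nu\ge0,$$

and this infimum is attained if and only if $\nu\in\mathcal R$. In particular, for one fixed $F$ and $X$, no algorithm decides from $\nu$ whether the infimum is attained.

PROOF : A *squaring block* consists of a point $(u,Y^1,Y^2)\in\Omega$, two integers $\alpha,\beta$, and three vectors $a,a',a''\in\mathbb Z\times\mathbb R^2$, indexed as in Lemma 4. They are subject to

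$$u_1=a_1-\alpha,\qquad Y^1_1=\beta-a_1'+a_2''.\qquad\ldots(13)$$

The *input* of the block is the integer $a_0$, and its *output* is the integer $a_0''$. Its *cost* is

$$\Phi+H(a)+H(a')+H(a'')\ge0.$$

We need three properties.

First, zero cost forces the output to be the square of the input. Indeed, Lemmas 4 and 5 and (13) then give

$$(a_0\theta-\alpha)^2=\beta-a_0'\theta+a_0''\theta^2.$$

Since $1,\theta,\theta^2$ are linearly independent over the rationals, $a_0''=a_0^2$.

Second, zero cost is possible for every input $m\ge0$. Take

$$\alpha=\lfloor m\theta\rfloor,\quad\beta=\alpha^2,\quad a=m\omega,\quad a'=2m\alpha\,\omega,\quad a''=m^2\omega.$$

Complete $u_1=m\theta-\alpha$ to a unit vector $u$, and put $Y^j=u_ju$.

Third, the least cost with input $m$ and output $m'$ tends to zero as $m,m'\to\infty$, whatever the relation between them. To see this, take $u=(0,1)$, $Y^j=u_ju$ and $a'=0$. Obtain $a$ and $a''$ by rounding down the coordinates of $m\omega$ and $m'\omega$, and put $\alpha=a_1$, $\beta=-a_2''$. Then (13) holds, and the cost $H(a)+H(a'')$ tends to zero by Lemma 4.

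A *product block* for three integer variables $y,y',y''$ consists of a new integer variable $m$ and four squaring blocks. Their inputs are $m+y+y'$, $m+y$, $m+y'$ and $m$, and their outputs $o_1,\dots,o_4$ are subject to

$$2y''=o_1-o_2-o_3+o_4.$$

Its cost is the sum of the four costs. By the first two properties, with $m$ large, this cost can be made zero if and only if $y''=yy'$. However, its infimum is zero for every integer triple $y,y',y''$. This follows from the third property on taking $o_1=m+2y''$, $o_2=o_3=o_4=m$ and letting $m\to\infty$.

By the theorem of Davis, Putnam, Robinson and Matiyasevich¹¹, there is an integer polynomial $p$ such that $\nu\in\mathcal R$ exactly when $p(\nu,z)=0$ has an integer solution $z$. Write the evaluation of $p(x_1,z)$ as a sequence of linear equations and multiplications, with an integer variable for each intermediate result. Let $\pi$ be the final result, and append the multiplication $0=\pi\cdot1$. Replace every multiplication by a product block.

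Let $X$ be defined by all the linear constraints, and let $F$ be the sum of the costs. Constants in $\Phi$ are made linear by means of a variable fixed at $1$, and the factor $\sqrt{17}/2$ is taken inside the roots. Then $F$ has the stated form, and $F\ge0$ on $X$.

Fix $\nu$. Put $x_1=\nu$, $z=0$, and give the intermediate results their true values. All linear equations outside the blocks then hold, and the cost of each block can be made arbitrarily small. So the infimum is $0$. It is attained exactly when, for some $z$, all the multiplications are correct, including the appended one. This is equivalent to $\nu\in\mathcal R$. The last assertion follows on choosing $\mathcal R$ nonrecursive. ∎
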